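# Finite Termination, Linear Convergence and Polynomial Complexity of KPALM-Type Algorithms for Clustering Problems

Claude

*Autonomous unpublished manuscript*

## Goal and Outline

The goal is to strengthen the convergence theorems for KPALM and ε-KPALM, which give asymptotic convergence without a rate, and to weaken their hypotheses.

- The clustering problem, the basic scheme and earlier work.
- A convergence methodology that does not use semi-algebraicity.
- **KPALM reaches a critical point in finitely many steps**, even if clusters become empty. For a common parameter $\alpha(t)>0$, the condition $\sum_t1/\alpha(t)=\infty$ is necessary and sufficient.
- **ε-KPALM converges linearly**, with an explicit factor and without any nondegeneracy assumption.
- **Random parameters give polynomial bounds.** KPALM stops at a *local minimizer* after $O(m^2S^2)$ expected iterations on $m$ points of spread $S$. The bound for ε-KPALM is polylogarithmic in the accuracy.
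- Sharpness of the hypotheses, followed by the proofs.

## The Clustering Problem and Its Reformulation

Fix distinct points $\mathcal A=\{a^1,\dots,a^m\}\subset\mathbb R^n$ and an integer $1<k<m$. We minimize
$$F(x)=\sum_{i=1}^m\min_{1\le l\le k}f_i(x^l),\qquad x=(x^1,\dots,x^k)\in\mathbb R^{nk},$$
in two cases:

- (a) $f_i(y)=\|y-a^i\|^2$, which leads to KPALM.
- (b) $f_i(y)=(\|y-a^i\|^2+\varepsilon^2)^{1/2}$ with $\varepsilon>0$, which leads to ε-KPALM.

In both cases $\nabla f_i(y)=c_i(y)(y-a^i)$, where $c_i=2$ in (a) and $c_i=1/f_i$ in (b).

Let $\Delta$ be the unit simplex in $\mathbb R^k$, with vertices $e_l$, and put $d^i(x)=(f_i(x^l))_{l=1}^k$. For $w\in\Delta^m$ define
$$H(w,x)=\sum_{i=1}^m\langle w^i,d^i(x)\rangle,\qquad \Phi(w)=\min_xH(w,x).$$
Then $F(x)=\min_{w\in\Delta^m}H(w,x)$. Let $\sigma=H$ on $\Delta^m\times\mathbb R^{nk}$ and $\sigma=+\infty$ elsewhere. Since $H$ is smooth, and convex in each block, $z=(w,x)$ is a critical point of $\sigma$ exactly when
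$$H(w,x)=F(x)=\Phi(w).$$

## Alternating Minimization: The Basic Scheme

Start from any $z(0)\in\Delta^m\times\mathbb R^{nk}$ and repeat the following for $t=0,1,\dots$

**Cluster assignment.** Pick $\alpha_i(t)\ge0$ and
$$w^i(t+1)\in\operatorname*{argmin}_{v\in\Delta}\Big\{\langle v,d^i(x(t))\rangle+\frac{\alpha_i(t)}2\|v-w^i(t)\|^2\Big\}.\tag{1}$$

**Center update.** With $L_l(t)=\sum_iw^i_l(t+1)c_i(x^l(t))$, set
$$x^l(t+1)=\frac1{L_l(t)}\sum_iw^i_l(t+1)\,c_i(x^l(t))\,a^i.\tag{2}$$

The mass of cluster $l$ is $M_l(t)=\sum_iw_l^i(t)$. If $M_l(t+1)=0$, the center stays where it is. In case (a), the update (2) is the weighted centroid.

### Earlier work

- Voldman (2016, Theorems 4 and 6) proves that both algorithms converge to a critical point, using the framework of Bolte–Sabach–Teboulle (2014). The hypotheses are
$$0<\underline\alpha\le\alpha_i(t)\le\overline\alpha<\infty,\qquad \inf_{l,t}M_l(t)>0.\tag{V}$$
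The first excludes the schedules $\mathrm{diam}(\mathcal A)/t$ and $\mathrm{diam}(\mathcal A)/2^t$ recommended there. The second is a condition on the unknown trajectory. Sabach–Teboulle–Voldman (2018) prove global convergence for a wider class of smoothed problems.
- The k-means method ($\alpha_i\equiv0$) terminates because there are finitely many partitions (Selim–Ismail (1984)). That argument does not apply to fractional weights. Pokojovy–Jobe–Lacoste-Julien (2026) give an $O(1/t)$ stationarity bound for k-means that allows empty clusters.
- For hard assignments and fixed gradient steps, Armacki–Bajovic–Jakovetic–Kar (2022), following Kar–Swenson (2019), prove convergence of the centers. We also use their observation that nearest-center relations are stable near an accumulation point. It is related to active-set identification (Burke–Moré (1988)).
- Har-Peled–Sadri (2005) bound a variant of k-means that moves one point at a time by $O(km^2S^2)$ steps. We borrow their distinction between near and far reassignments. Moving tied points to obtain local optimality appears in Li–Metel–Takeda (2025).

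## Convergence Methodology

Let $K$ be the convex hull of $\mathcal A$ and the initial centers, and let $D=\operatorname{diam}K$. All centers stay in $K$. The minimum defining $\Phi$ is attained in $K^k$, so $\Phi$ is continuous. Put
$$\theta=1\ \text{ in (a)},\qquad R=\sqrt{D^2+\varepsilon^2},\ \ \theta=\varepsilon^2/R^2\ \text{ in (b)},\qquad q=1-\theta.$$
Write $\sigma_t=\sigma(z(t))$, $\eta_t=\sigma_t-\sigma_{t+1}$, $\bar\alpha(t)=\max_i\alpha_i(t)$ and $r_i(t)=\min_lf_i(x^l(t))$. The error of the assignment step is
$$\kappa_t=\max\{f_i(x^l(t))-r_i(t):\ w^i_l(t+1)>0\}.$$

**Lemma 1 (One iteration).**

(i) *Let $u=w^i(t+1)-w^i(t)$ and $d=d^i(x(t))$. Then*
$$d_l-d_j\le\alpha_i(t)(u_j-u_l)\quad\text{for all } j,\text{ whenever }w^i_l(t+1)>0,\tag{3}$$
$$\alpha_i(t)\|u\|^2\le-\langle d,u\rangle\le\eta_t.\tag{4}$$
*In particular, $\kappa_t^2\le2\bar\alpha(t)\eta_t$, and a center that gains weight from $a^i$ is no farther from $a^i$ than one that loses weight.*

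(ii) *If $M_l(t+1)>0$ and $h=\sum_iw^i_l(t+1)f_i$, then*
$$\begin{aligned}\eta_t\ge h(x^l(t))-h(x^l(t+1))&\ge\frac{\|\nabla h(x^l(t))\|^2}{2L_l(t)}=\frac{L_l(t)}2\|x^l(t+1)-x^l(t)\|^2\\&\ge\theta\,\big(h(x^l(t))-\min h\big).\end{aligned}\tag{5}$$

Thus $\sigma_t$ decreases to a limit $\sigma_\infty$, and $\sum_t\eta_t<\infty$. Summing over the clusters gives
$$\Phi(w(t+1))\le\sigma_{t+1}\le q\,\sigma_t+\theta\,\Phi(w(t+1)),\tag{6}$$
so $\Phi(w(t))\to\sigma_\infty$.

**Definition.** The index $t$ is *good* if $\Phi(w(t+1))\le\sigma_\infty$.

By (6), every good index satisfies
$$\sigma_{t+1}-\sigma_\infty\le q\,(\sigma_t-\sigma_\infty).\tag{7}$$
The next two propositions supply good indices. They take the place of the Kurdyka–Łojasiewicz inequality.

**Proposition 1 (Good index or large decrease).** *For every run there is $c>0$ such that every sufficiently large $t$ is good or satisfies $\bar\alpha(t)\eta_t\ge c$.*

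**Proposition 2 (Trapping of the centers).** *Suppose that $\liminf_tM_l(t)>0$ for all $l$. Then, for arbitrary parameters, $x(t)$ converges to some $x^*$. If also $\sum_t(1+\alpha_i(t))^{-1}=\infty$ for all $i$, then $F(x^*)=\sigma_\infty$ and all large $t$ are good.*

## Finite Termination of KPALM

Consider two alternative conditions.

- **(A)** $\sum_t(1+\bar\alpha(t))^{-1}=\infty$.
- **(B)** $\sum_t(1+\alpha_i(t))^{-1}=\infty$ for every $i$, and $\liminf_tM_l(t)>0$ for every $l$.

Each is implied by (V). Condition (A) involves only the parameters. Condition (B) allows different points to move at unrelated speeds. For positive parameters, $\sum(1+\alpha)^{-1}$ diverges exactly when $\sum1/\alpha$ does.

**Theorem 1 (KPALM convergence result).** *Under (A) or (B), there is a finite $T$ such that, for all $t\ge T$, the point $z(t)$ is critical, $x(t)=x(T)$, and $w^i(t+1)=w^i(t)$ whenever $\alpha_i(t)>0$.*

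*In particular, for positive parameters the sequence $z(t)$ is eventually constant and equal to a critical point of $\sigma$.*

## Linear Convergence of ε-KPALM

We say that a sequence converges linearly if its distance to the limit is $O(r^t)$ for some $r<1$.

**Theorem 2 (ε-KPALM convergence result).** *Suppose that $\bar\alpha(t)=O(t)$, or that (B) holds.*

(i) *For all large $t$,*
$$\sigma_{t+1}-\sigma_\infty\le\frac{D^2}{D^2+\varepsilon^2}\,(\sigma_t-\sigma_\infty).$$

(ii) *The centers $x(t)$ converge linearly, including those whose mass tends to zero. Every accumulation point of $z(t)$ is critical.*

(iii) *If moreover $\alpha_i(t)\ge c\,\bar q^{\,t}$ for all $i,t$ and some $c>0$, $\bar q>q$, then the whole sequence $z(t)$ converges linearly to a critical point.*

All three parts hold under (V), and also for $\alpha_i(t)=\mathrm{diam}(\mathcal A)/(t+1)$. Parts (i) and (ii) cover $\mathrm{diam}(\mathcal A)/2^t$.

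## Random Parameters: Iteration Complexity

Let $\delta=\min_{i\ne j}\|a^i-a^j\|$. The *spread* of the data is $S=\mathrm{diam}(\mathcal A)/\delta$. Neither standard choice of parameters gives a termination bound polynomial in $m$ and $S$:

- If $\alpha_i(t)\ge\underline\alpha>0$, the termination time is unbounded already for $m=3$ and $S\le5$ (Example 2 below).
- If $\alpha_i\equiv0$, it can be exponential in $m$ with polynomial spread (Vattani (2011), using a lifting of Arthur–Vassilvitskii (2006)).

A random mixture of the two choices does give such a bound.

**Parameter rule.** Let $\lambda=\delta^2/m$ in (a) and $\lambda=\varepsilon/m$ in (b). At step $t$, choose any numbers $\lambda_i(t)\ge\lambda$, possibly depending on the past. Then draw fresh independent fair bits $\xi(t),\xi_1(t),\dots,\xi_m(t)$ and set
$$\alpha_i(t)=\xi(t)\,\xi_i(t)\,\lambda_i(t).$$

**Tie rule.** Call point $i$ *settled* if $w^i=e_l$ for some $l$, and either $x^l=a^i$ or $l$ is the only index of a center nearest to $a^i$. When $\alpha_i(t)=0$, a settled point keeps its weights. An unsettled point takes the first vertex $e_l\ne w^i(t)$ for which $x^l(t)$ is a nearest center. Such a vertex exists and solves (1). A settled point also keeps its weights when $\alpha_i(t)>0$.

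Call an index $t\ge1$ *far* if some unsettled point has $w^i(t)=e_l$ and $\|x^l(t)-a^i\|\ge\delta/4$.

**Proposition 3 (Expected decrease).** *If $t$ is far, the conditional expectation of $\eta_t$ given the past is at least $G$, where*
$$G=\frac{\delta^2}{512m}\ \text{ in (a)},\qquad G=\frac{\varepsilon\delta^2}{64m(\delta^2+16\varepsilon^2)}\ \text{ in (b)}.$$
*Hence the number $N$ of far indices satisfies $\mathbb EN\le\mathbb E\sigma_1/G$.*

**Theorem 3 (KPALM complexity result).** *Under these rules, for all data and every start, $z(t)$ is constant from a time $T$ on, where*
$$\mathbb ET\le2048\,m^2S^2+8.$$
*The final weights form a partition, $x(T)$ is a local minimizer of $F$, and $z(T)$ is a local minimizer of $\sigma$.*

The bound does not depend on $k$, on $n$ or on the precision of the data. It counts iterations, and one iteration may cost more than a single-point step of Har-Peled–Sadri.

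For case (b), call $x$ *$\tau$-stationary* if some vertex $w$ of $\Delta^m$ satisfies $H(w,x)=F(x)\le\Phi(w)+\tau$. This means that $x$ is within $\tau$ of optimal for a nearest-center partition that it induces.

**Theorem 4 (ε-KPALM complexity result).** *Let $0<\tau\le mR$, $J=\lceil\theta^{-1}\ln(kmR/\tau)\rceil$ and $B=2kJ+2$. Under the same rules, the first index $T_\tau$ at which $x(t)$ is $\tau$-stationary satisfies*
$$\mathbb ET_\tau\le4B\Big(1+\frac{mR}G+\frac{32\,mR^2B}{\delta^2}\Big).$$
*This is at most $\mathrm{poly}(m,R/\varepsilon,R/\delta)\cdot\ln^2(kmR/\tau)$.*

## Sharpness of the Hypotheses

**Proposition 4 (Divergence of the series is necessary).** *Fix $1<k<m$ and positive sequences $\alpha_i(t)$ with $\sum_t1/\alpha_i(t)<\infty$ for some $i$. For either algorithm, there are data on the line and a start such that all masses stay at least $1/(2k)$ and no accumulation point is critical.*

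Together with Theorems 1 and 2, this gives exact thresholds.

**Corollary.** *Let all points share a prescribed parameter $\alpha(t)>0$.*

- *KPALM converges to a critical point for all data and starts if and only if $\sum_t1/\alpha(t)=\infty$. In that case it terminates finitely.*
- *For $\alpha(t)=(t+1)^p$, ε-KPALM converges to a critical point for all data and starts if and only if $p\le1$. In that case it converges linearly.*

**Example 1 (The mass condition cannot be dropped from (B)).** Run KPALM on $\mathcal A=\{-2,-1,1,2\}$ with $k=3$, starting from centroids. The points $-2$ and $2$ belong wholly to clusters 1 and 2. Each of $\pm1$ puts a small weight on cluster 3 and the rest on the cluster on its own side.

Let $s_t=4^{-t-1}$ and $\varphi(s)=s/(3-3s)$. We arrange that the two small weights at time $t$ are $s=s_t$ and $\varphi(s)$, and that they change sides at every step. The distances are as follows.

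| Small weight of the point | Distance to $x^3$ | Distance to the center on its side |
|---|---|---|
| $s$ | $2/(4-3s)$ | $2/(4-2s)$ |
| $\varphi(s)$ | $2-2/(4-3s)>1$ | $1/(2-\varphi(s))<1$ |

For both points, the difference $\gamma$ of the squared distances is positive, and the remaining center is the farthest. So (1) moves weight $\gamma/(2\alpha)$ from cluster 3 to the point's own side, provided the weight stays positive.

Since $s_t>2\varphi(s_{t+1})$ and $\varphi(s_t)>s_{t+1}$, positive parameters realize the moves $s_t\to\varphi(s_{t+1})$ and $\varphi(s_t)\to s_{t+1}$. In the first move $\gamma=O(s_t)$, so its parameter is $O(1)$. The points $\pm2$ use $\alpha=1$ and do not move.

Thus $\sum_t(1+\alpha_i(t))^{-1}=\infty$ for every $i$, yet $x^3(t)$ accumulates at both $1/2$ and $-1/2$.

**Example 2 (No uniform bound when $\alpha_i(t)\ge\underline\alpha>0$).** Let $\mathcal A=\{-2,0,1-s\}$ with $0<s\le1/2$, so $S\le5$. Start KPALM from the clusters $\{-2,0\}$, $\{1-s\}$ and their centroids. Only the weight $v$ of the point $0$ on cluster 2 ever changes. Its squared distances to the two centers differ by
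$$0<\frac4{(2-v)^2}-\frac{(1-s)^2}{(1+v)^2}\le(1+3v)-(1-2s-2v)\le5(v+s).$$
Criticality therefore requires $v=1$, and each step multiplies $v+s$ by at most $1+5/(2\underline\alpha)$. At least $\ln(1/s)/\ln(1+5/(2\underline\alpha))$ steps are needed.

## Proofs

### One Iteration: Proof of Lemma 1

We first show that, for $y,v\in K$,
$$\frac{\theta c_i(y)}2\|v-y\|^2\le f_i(v)-f_i(y)-\langle\nabla f_i(y),v-y\rangle\le\frac{c_i(y)}2\|v-y\|^2.\tag{8}$$
In case (a) both inequalities are equalities. In case (b), put $Y=(y-a^i,\varepsilon)$ and $V=(v-a^i,\varepsilon)$. The middle term equals $c_i(y)(\|Y\|\|V\|-\langle Y,V\rangle)$.

The upper bound is the Weiszfeld majorization (see Beck–Sabach (2015)), and follows from $2\|Y\|\|V\|\le\|Y\|^2+\|V\|^2$. For the lower bound, divide
$$\|Y\|^2\|V\|^2-\langle Y,V\rangle^2=\|Y\|^2\|v-y\|^2-\langle y-a^i,v-y\rangle^2\ge\varepsilon^2\|v-y\|^2$$
by $\|Y\|\|V\|+\langle Y,V\rangle\in(0,2R^2]$.

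Update (2) reads $x^l(t+1)=x^l(t)-\nabla h(x^l(t))/L_l(t)$. Sum (8) at $y=x^l(t)$ with weights $w^i_l(t+1)$. The upper bound at $v=x^l(t+1)$ gives the second inequality in (5). The lower bound, minimized over $v$, gives the last one.

The optimality condition for (1) is $\langle d+\alpha_i(t)u,\,v-w^i(t+1)\rangle\ge0$ for all $v\in\Delta$. Shifting weight from $l$ to $j$ gives (3). Taking $v=w^i(t)$ gives the first inequality in (4).

So $\eta_t$ is a sum of nonnegative decreases, one per point and one per cluster, and it bounds each of them. Finally, $|u_j-u_l|\le\sqrt2\|u\|$, so (3) and (4) give the bound on $\kappa_t$. If $u_l>0>u_j$, then (3) gives $d_l\le d_j$. ∎

### Good Indices: Proof of Proposition 1

Suppose the claim fails. Then there are indices $t_j\to\infty$, none of them good, with $\bar\alpha(t_j)\eta_{t_j}\to0$. By Lemma 1, $\kappa_{t_j}\to0$. Pass to a subsequence along which $x(t_j)\to\bar x$ and all the $w(t_j+1)$ have the same support.

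For each pair $(i,l)$ in this support, $\bar x^l$ is a nearest center to $a^i$. Hence we have the exact identity
$$H(w(t_j+1),\bar x)=F(\bar x)\quad\text{for every }j.$$
The left side differs by $o(1)$ from $H(w(t_j+1),x(t_j))$, which lies in $[\sigma_{t_j+1},\sigma_{t_j}]$. Thus $F(\bar x)=\sigma_\infty$. But then $\Phi(w(t_j+1))\le H(w(t_j+1),\bar x)=\sigma_\infty$, so $t_j$ is good, a contradiction. ∎

### Trapping of the Centers: Proof of Proposition 2

Let $y(t)\in K^k$ minimize $H(w(t),\cdot)$. By (8) and the mass condition, there is $\mu>0$ such that for all large $t$,
$$H(w(t),x)-\Phi(w(t))\ge\mu\|x-y(t)\|^2\qquad(x\in K^k).\tag{9}$$

Let $x^*$ be an accumulation point of $x(t)$. Take any $\rho>0$ so small that every strict inequality $f_i(x^{*l})<f_i(x^{*j})$ persists within distance $\rho$ of $x^*$. By Lemma 1(i), in this neighborhood weight moves only to centers that are no farther at $x^*$. Therefore
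$$\|x(t)-x^*\|<\rho\ \Longrightarrow\ H(w(t+1),x^*)\le H(w(t),x^*).\tag{10}$$

Both $\sigma_t$ and $\Phi(w(t))$ tend to $\sigma_\infty$, and $H(w(t),x^*)$ does so along a subsequence. Choose a large $s$ in that subsequence such that, for all $t\ge s$,
$$\sigma_t-\Phi(w(t))<\mu\rho^2/4,\qquad H(w(s),x^*)-\Phi(w(t))<\mu\rho^2/4.$$
If $t\ge s$ and $H(w(t),x^*)\le H(w(s),x^*)$, then (9) puts both $x(t)$ and $x^*$ at distance less than $\rho/2$ from $y(t)$. So (10) applies. By induction, $\|x(t)-x^*\|<\rho$ for all $t\ge s$. As $\rho$ is arbitrarily small, $x(t)\to x^*$.

Now assume that the series diverge, and fix $i$. Let $I$ be the set of indices of centers nearest to $a^i$ at $x^*$, and put $b(t)=\sum_{l\notin I}w^i_l(t)$. There is $\gamma>0$ such that $f_i(x^l(t))-f_i(x^j(t))\ge\gamma$ for all large $t$, all $l\notin I$ and all $j\in I$.

Suppose that $b(t+1)>0$ for such a $t$. By (3), $\alpha=\alpha_i(t)$ is positive, and $u_j-u_l\ge\gamma/\alpha$ for all $j\in I$ and all $l\notin I$ with $w_l^i(t+1)>0$. So either $u_j\ge\gamma/(2\alpha)$ for all $j\in I$, or $u_l\le-\gamma/(2\alpha)$ for all these $l$. The other $l\notin I$ have $u_l\le0$. It follows that for all large $t$,
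$$b(t+1)\le\max\Big\{0,\ b(t)-\frac{\gamma}{2(1+\alpha_i(t))}\Big\}.$$
Hence $b(t)=0$ eventually. This holds for every $i$, so $H(w(t),x^*)=F(x^*)$ for all large $t$. Letting $t\to\infty$ gives $F(x^*)=\sigma_\infty$, and thus $\Phi(w(t))\le\sigma_\infty$ for all large $t$. ∎

### KPALM Finite Termination: Proof of Theorem 1

A good index exists. Under (B) this is Proposition 2. Under (A), if there were none, Proposition 1 would give $\eta_t\ge c/(1+\bar\alpha(t))$ for all large $t$, contradicting $\sum_t\eta_t<\infty$.

Let $T-1$ be good. Since $q=0$, inequality (7) gives $\sigma_T=\sigma_\infty$, so $\eta_t=0$ for $t\ge T$. For these $t$, Lemma 1 gives $x(t+1)=x(t)$ and $\kappa_t=0$. It also gives $w^i(t+1)=w^i(t)$ whenever $\alpha_i(t)>0$.

From $\kappa_t=0$ we get $F(x(t))=H(w(t+1),x(t))=\sigma_t$. By (6), $\sigma_t=\Phi(w(t))$. So $z(t)$ is critical. ∎

### ε-KPALM Linear Convergence: Proof of Theorem 2

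(i) By (7), it suffices to show that all large indices are good. Under (B) this is Proposition 2.

Suppose that $\bar\alpha(t)=O(t)$. By Proposition 1, a large index that is not good satisfies $\eta_t\ge c'/t$ for some $c'>0$. The number of such indices in $[t,2t)$ is therefore at most $2t(\sigma_t-\sigma_\infty)/c'=o(t)$. By (7) and monotonicity, $\sigma_{2t}-\sigma_\infty\le q^{t/2}\sigma_0$ for large $t$. So $\eta_t$ decays geometrically, and $\eta_t\ge c'/t$ holds only finitely often.

(ii) By (i), $\eta_t=O(q^t)$. Since $L_l(t)\ge M_l(t+1)/R$, inequality (5) gives
$$M_l(t+1)\,\|x^l(t+1)-x^l(t)\|^2\le2R\,\eta_t.\tag{11}$$
Under (B), this proves linear convergence of $x(t)$ to some $x^*$, and $F(x^*)=\sigma_\infty$ by Proposition 2.

Now let $\bar\alpha(t)=O(t)$. Then $\kappa_t=O(\sqrt t\,q^{t/2})$, and
$$0\le\sum_{i,l}w^i_l(t)\big(f_i(x^l(t))-r_i(t)\big)=\sigma_t-F(x(t))\le\eta_t+m\kappa_t.\tag{12}$$
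For each $i$, choose $j$ with $w^i_j(t+1)\ge1/k$. Use (11) for this center, (12) at time $t+1$, and the fact that $f_i$ is 1-Lipschitz. This yields
$$r_i(t)\le f_i(x^j(t))\le r_i(t+1)+k(\eta_{t+1}+m\kappa_{t+1})+\sqrt{2kR\eta_t}.$$

Take any $l$ with $M_l(t+1)>0$, however small this mass is. The points with $w^i_l(t+1)>0$ satisfy $f_i(x^l(t))\le r_i(t)+\kappa_t$ and $f_i(x^l(t+1))\ge r_i(t+1)$. Dividing (5) by the mass, we obtain
$$\frac{\|x^l(t+1)-x^l(t)\|^2}{2R}\le\kappa_t+\max_i\big(r_i(t)-r_i(t+1)\big)=O(\sqrt t\,q^{t/2}).$$
Centers of empty clusters do not move. So $x(t)$ converges linearly to some $x^*$, and $F(x^*)=\sigma_\infty$ by (12).

In both cases, every accumulation point $(w^*,x^*)$ satisfies $H(w^*,x^*)=F(x^*)=\Phi(w^*)=\sigma_\infty$, so it is critical.

(iii) By (4), $\|w^i(t+1)-w^i(t)\|^2\le\eta_t/\alpha_i(t)=O((q/\bar q)^t)$. ∎

### Expected Decrease: Proof of Proposition 3

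Let $i,l$ witness that $t$ is far. Then $\|\nabla f_i(x^l(t))\|\ge g$ and $L_l(t)\le\Lambda$, where
$$(g,\Lambda)=(\delta/2,\ 2m)\ \text{ in (a)},\qquad (g,\Lambda)=\big(\delta/\sqrt{\delta^2+16\varepsilon^2},\ m/\varepsilon\big)\ \text{ in (b)}.$$
In both cases $G=g^2/(64\Lambda)\le\lambda/16$.

If $\alpha_i(t)=0$, the tie rule gives $w^i_l(t+1)=0$. Let $p$ be the value of $w^i_l(t+1)$ when $\alpha_i(t)=\lambda_i(t)$. It is determined before the bits are drawn.

If $p\le1/2$, then (4) gives $\eta_t\ge\lambda/4$ on the event $\xi(t)=\xi_i(t)=1$. The expectation is then at least $\lambda/16\ge G$.

If $p>1/2$, condition on $\xi(t)=1$ and on all $\xi_j(t)$ with $j\ne i$. The vector $\nabla_{x^l}H(w(t+1),x(t))$ takes two equally likely values, which differ by $p\nabla f_i(x^l(t))$. Its mean squared norm is therefore at least $p^2g^2/4\ge g^2/16$. By (5), $\eta_t$ is at least this squared norm divided by $2\Lambda$. This is also true for an empty cluster, where the vector is zero. Since $\xi(t)=1$ has probability $1/2$, the expectation is at least $g^2/(64\Lambda)=G$.

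Summing over $t\ge1$ gives $G\,\mathbb EN\le\mathbb E\sigma_1$. ∎

### KPALM Complexity: Proof of Theorem 3

Let $T$ be the first $t\ge1$ at which all points are settled. For $t\ge1$ the centers of nonempty clusters are centroids, so $z(t)=z(T)$ for $t\ge T$. Let $U_i$ be the open ball of radius $\delta/2$ about $a^i$. These balls are disjoint.

**Step 1.** *Suppose that $t\ge1$ is not far, $w(t)$ is a vertex, and $\xi(t)=0$. Then $t+1$ is far or $T\le t+1$.*

Each unsettled point $i$ moves from a center $l$ with $0<\|x^l(t)-a^i\|<\delta/4$ to a nearest center $l'\ne l$. Both centers lie in $U_i$, so no center takes part in two moves.

Let $M$ and $M'$ be the sizes of these two clusters before the move. We have $M\ge2$, because $x^l(t)\ne a^i$. The update multiplies $x^l-a^i$ by $M/(M-1)\in(1,2]$, and $x^{l'}-a^i$ by $M'/(M'+1)<1$. Both centers stay in $U_i$, and centers that take part in no move stay fixed. Hence $i$ is settled at time $t+1$.

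If $j$ was settled at time $t$, then no center in $U_j$ moves and none enters $U_j$. If $j$ is unsettled at time $t+1$, its own center must therefore lie outside $U_j$, and $t+1$ is far.

**Step 2: counting.** Suppose that $T>2j$ and $\xi(2j)=\xi(2j+1)=0$. Then $w(2j+1)$ is a vertex. By Step 1, one of $2j+1$ and $2j+2$ is far or equals $T$. The two bits are independent of the event $\{T>2j\}$, so
$$\tfrac14\sum_{j\ge0}\mathbb P(T>2j)\le\mathbb EN+1.$$
The variance of any distribution on $\mathcal A$ is at most $\mathrm{diam}(\mathcal A)^2/2$. Thus $\sigma_1\le m\,\mathrm{diam}(\mathcal A)^2/2$, and Proposition 3 gives $\mathbb EN\le256m^2S^2$. The bound follows from $\mathbb ET\le2\sum_j\mathbb P(T>2j)$.

**Step 3: local minimality.** Put $x=x(T)$, and let $l(i)$ be the cluster of point $i$. Let $I$ be the set of points with a unique nearest center index.

If $i\notin I$, then $x^{l(i)}=a^i$ and a second center coincides with it. Any other member of cluster $l(i)$ would be unsettled, so this cluster is $\{a^i\}$. Hence $I$ is a union of whole clusters. For $y$ near $x$, the points of $I$ keep their nearest centers, and the centroid property gives
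$$\sigma(w,y)\ge F(y)\ge\sum_{i\in I}\|y^{l(i)}-a^i\|^2\ge\sum_{i\in I}\|x^{l(i)}-a^i\|^2=F(x)=\sigma(z(T))$$
for every $w$. ∎

### ε-KPALM Complexity: Proof of Theorem 4

Divide the steps into blocks $jB\le t<(j+1)B$. Call a block *lucky* if $\xi=0$ at its first step and at $kJ+1$ or more of its other $2kJ+1$ steps. This has probability $1/4$, independently of the past.

**Claim.** *A lucky block contains a far index, or has total decrease at least $G'=\delta^2/(32RB)$, or contains a $\tau$-stationary $x(t)$.*

Suppose that all three alternatives fail. Put $s=jB+1$, so that $w(s)$ is a vertex. For $s\le t\le(j+1)B$, define $\ell(t)=\sum_{r=s}^{t-1}\sqrt{2R\eta_r}$. By Cauchy–Schwarz, $\ell(t)\le\sqrt{2RBG'}=\delta/4$.

**Step 1: localization.** Say that center $l$ is *attached* to $i$ at time $t$ if $w^i_l$ changed at some step in $[s,t)$. We prove by induction that every attached center satisfies
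$$\|x^l(t)-a^i\|<\delta/4+\ell(t)\le\delta/2.\tag{13}$$

Suppose that $w^i$ changes at step $t$. If $w^i(t)$ is a vertex, then $i$ is unsettled, and its center satisfies (13) because $t$ is not far. Otherwise every positive entry of $w^i(t)$ is fractional, so the corresponding centers are already attached. By Lemma 1(i), the centers that gain weight satisfy (13) too.

Thus every center attached to $i$ at time $t+1$ satisfies (13) at time $t$. In particular, it is attached to no other point, so all other points have weight 0 or 1 on it at time $t+1$. If one of these weights is 1, the center moves by at most $\sqrt{2R\eta_t}$, by (11). Otherwise it stays fixed or jumps to $a^i$, by (2). This proves (13) at time $t+1$.

**Step 2: counting partitions.** For each point that moves at some step $t\ge s$ of the block, form a group from the centers attached to it at the end of the block. Every remaining center is a group by itself. By Step 1, the groups are disjoint.

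A moving point keeps all its weight within its group, and no other weight on that group changes. By Lemma 1, the cost of each group,
$$V(t)=\sum_{l\in\text{group}}\sum_iw^i_l(t)f_i(x^l(t))\le mR,$$
is therefore nonincreasing from time $s$ to the end of the block.

At a step $t\ge s$ with $\xi(t)=0$, the weights $w(t+1)$ form a vertex with $H(w(t+1),x(t))=F(x(t))$. On a group of $p$ centers, such vertices have at most $p$ possible restrictions. So there are at most $k$ pairs consisting of a group and a restriction. For each pair, let $\phi\ge0$ be the cost of the group with those weights and optimal centers.

Since $x(t)$ is not $\tau$-stationary, the cost of some group at $(w(t+1),x(t))$ exceeds its $\phi$ by more than $\tau/k$. Charge the step to that pair. By (4) and (5),
$$V(t)-\phi>\tau/k,\qquad V(t+1)-\phi\le q\,(V(t)-\phi).$$
Because $q^JmR\le\tau/k$, each pair is charged at most $J$ times. This allows only $kJ$ such steps, whereas the block has at least $kJ+1$. The claim follows.

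**Step 3: conclusion.** Among the lucky blocks with $T_\tau\ge jB$, at most $N$ contain a far index. At most $mR/G'$ have decrease $G'$ or more, and at most one contains a $\tau$-stationary iterate. By Proposition 3,
$$\tfrac14\sum_{j\ge0}\mathbb P(T_\tau\ge jB)\le\frac{mR}G+\frac{mR}{G'}+1.$$
The theorem follows from $\mathbb ET_\tau\le B\sum_{j\ge0}\mathbb P(T_\tau\ge jB)$. ∎

### Necessity: Proof of Proposition 4

Relabel the points so that $\sum_t1/\alpha_1(t)<\infty$. Take $a^j=js$ with $0<s\le1/m$. Let $y$ minimize $\sum_jf_j$, and call the minimum value $F_1$. Note that $y<a^m$.

Start with $w^m(0)=e_1$ and all other $w^j(0)$ uniform, and let $x(0)$ minimize $H(w(0),\cdot)$. At $(y,\dots,y)$ this function has value $F_1$, and its derivative in $x^1$ is $(1-1/k)f_m'(y)\ne0$. Hence $\sigma_0<F_1$.

All centers stay in $[a^1,a^m]$, so the entries of $d^1(x(t))$ differ by at most $ms$. Since the entries of $u$ sum to zero, (4) gives
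$$\|w^1(t+1)-w^1(t)\|\le\sqrt k\,ms/\alpha_1(t).$$
For small $s$ these steps sum to at most $1/(2k)$. Then $w^1_l(t)\ge1/(2k)$ for all $l$ and $t$.

At a critical accumulation point, all centers would therefore be equidistant from $a^1$. They lie in $[a^1,a^m]$, so they would coincide. The value there would be at least $F_1>\sigma_0$, which contradicts monotonicity. ∎
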